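# Resilient Maxout Features and the Complexity of Learning Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every 1-Lipschitz function on $d$-dimensional Gaussian space can be learned to $L^2$ error $\varepsilon$ in time $d^{O(1/\varepsilon^2)}$. We show that convexity does not improve this exponent for any statistical query algorithm, even when the labels are exact. The statistical query complexity of learning convex 1-Lipschitz functions is $\binom{d+\lceil\varepsilon^{-2}\rceil}{d}^{\Theta(1)}$, uniformly over large $d$ and small $\varepsilon$. For $\varepsilon\ge d^{-1/16}$, tolerance $d^{-\Omega(1/\varepsilon^2)}$ remains necessary even with $\exp(d^{1/9})$ queries. The hard functions are sums of random maxout units whose pool is a group. We also prove that every algorithm, with no restriction, needs $2^{\Omega(\min\{d,\,1/\varepsilon^2\})}$ examples.

## 1 Introduction

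Convexity is a standard shape constraint in regression, and in fixed dimension its value is well understood. It lowers the metric entropy of Lipschitz functions on a ball from order $\varepsilon^{-d}$ to order $\varepsilon^{-d/2}$ [3]. Much less is known when the dimension is large compared with $1/\varepsilon$.

**Learning in Gaussian Space.** Let $\gamma=\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the $L^2$ norm of a function and $|\cdot|$ for the Euclidean norm. Define
$$\mathcal C_d=\{f:\mathbb R^d\to\mathbb R\ :\ f\text{ is convex and 1-Lipschitz},\ |f(0)|\le\sqrt d\}.$$
The last condition only fixes the range of the labels. From examples $(x,f(x))$ with $x\sim\gamma$, a learner must output $\hat f$, not necessarily convex, such that $\|\hat f-f\|\le\varepsilon$ with probability at least $2/3$.

It suffices to estimate the Hermite coefficients of $f$ up to degree $O(1/\varepsilon^2)$, which makes no use of convexity. Ferreira Pinto Jr., Marcussen, Mossel and Nadimpalli [2] gave a proper agnostic learner with $d^{O(1/\varepsilon^2)}$ examples, and a lower bound of the form $d^{\mathrm{poly}(1/\varepsilon)}$ for correlational queries. The question addressed here is whether a learner that exploits convexity can have a smaller exponent than $1/\varepsilon^2$.

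**Learning with Statistical Queries.** A statistical query (SQ) learner [4] adaptively chooses Borel functions $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$. For each, it receives $\mathbb E\,\phi(x,f(x))$ up to an adversarial error at most $\tau\in(0,1]$, the *tolerance*. A learner making $Q\ge1$ queries has *cost* $Q/\tau^2$. Up to a logarithm, this is the number of query evaluations needed to simulate it by sample averages. Correlational queries are the special case in which $\phi$ is linear in the label.

**Contributions.** We determine the optimal SQ cost up to a constant factor in the exponent (Theorem 2). We show that subexponentially many queries cannot replace fine tolerance (Theorem 3), and we prove an unconditional lower bound on the number of examples (Theorem 4).

The starting point is the random maxout unit of Mroueh, Rennie and Goel [1], who observed that the size of its pool controls its locality. With a large pool, the winning vector changes after a small change of the input, yet the unit remains convex. We use this to reconcile convexity with high frequency. We then give the pool a group structure, which removes the low frequencies exactly.

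Section 2 introduces the units, Section 3 states the learning bounds, and Section 4 discusses earlier work. All proofs are in the appendices.

## 2 Resilient Maxout Features

The unit of [1] is $\max_{j\le q}\langle w_j,x\rangle$, with independent Gaussian vectors $w_j$. We replace this pool by a random closed subgroup of $\mathbb R^k$.

**Definition 1 (Resilient Maxout Unit).** Let $k\ge3000$ and $k'=\lfloor k/2\rfloor$. Let $B\in\mathbb Z^{k\times k'}$ have independent rows, each the sum of four independent, uniformly chosen standard basis vectors. The pool is $\mathcal W=\mathbb Z^k+B\mathbb R^{k'}$, and the unit is
$$h(u)=\max_{w\in\mathcal W}\big(2\langle w,u\rangle-|w|^2\big)-|u|^2=-\operatorname{dist}(u,\mathcal W)^2 .$$

Thus $h$ is a maxout unit minus a fixed quadratic. It is a function on the torus $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, with values in $[-k/4,0]$. With $\chi(t)=-\operatorname{dist}(t,\mathbb Z)^2$, we can also write
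$$h(u)=\max_{y\in\mathbb R^{k'}}\ \sum_{i=1}^k\chi\big(u_i-(By)_i\big).\tag{1}$$

**Theorem 1 (Resilience and Fluctuation).** Put $s=\lfloor k/3000\rfloor$ and $C_1=10^6$, and let $u$ be uniform on $\mathbb T^k$. With probability at least $2/3$ over $B$, both of the following hold.

1. Every nonzero vector in $\ker B^\top$ has more than $s$ nonzero entries. Consequently $h(u)$ is independent of any set of $s$ coordinates of $u$.
2. For every real $b$, the total variation distance between $h(u)$ and $h(u)+b$ is at most $C_1|b|$. Consequently $h(u)$ has a density bounded by $C_1$, and $\operatorname{Var}h(u)\ge1/(12C_1^2)$.

*Proof.* See Appendix A. ∎

For each $k$ we fix one such matrix $B$.

### 2.1 Discussion of the Resilient Unit

This subsection is motivation and is not used in the proofs. A convex 1-Lipschitz function can carry curvature of order $d^{-1/2}$ in all directions at once. We spend this curvature on making a sum of $d/k$ units convex, where the units read disjoint blocks of $k$ coordinates. If each unit has Hessian bounded below by $-O(1)I$ and standard deviation $\sigma$, the scaled sum has standard deviation of order $\sigma/\sqrt k$. Three simpler constructions show why Definition 1 is needed.

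1. A convex function of a hidden low-dimensional projection does not hide it. Its mean Hessian is a degree-two statistic and exposes every nonlinear direction.
2. The smooth unit $k^{-1}\cos(2\pi\sum_iu_i)$ is independent of any $k-1$ coordinates. However, $\sigma\asymp1/k$, so accuracy $\varepsilon$ only allows $k\asymp\varepsilon^{-2/3}$.
3. An independent pool of size $q=e^{\Theta(k)}$ gives $\sigma\asymp1$, because convex kinks cost nothing under a one-sided curvature constraint. Its low-degree correlations do not vanish, however, and we need them to be as small as $d^{-\Omega(k)}$.

The resilient unit combines the fluctuation of the third example with the exact independence of the second. It therefore allows $k\asymp\varepsilon^{-2}$.

**Remark 1.** In [1], locality is measured by the probability $\kappa_q$ that two inputs have the same winner, a quantity studied in [12]. We borrow this idea but not the closed formula for the kernel stated in [1]. That formula vanishes on orthogonal inputs, where the kernel is in fact a product of two positive means when $q\ge2$.

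## 3 Learning Convex Functions

Below, $c,C,d_0,\varepsilon_0$ are positive absolute constants, and
$$\mathsf D=\mathsf D(d,\varepsilon)=\binom{d+\lceil\varepsilon^{-2}\rceil}{d}.$$

**Theorem 2 (Optimal Statistical Query Cost).** Let $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$. Every SQ learner for $\mathcal C_d$ with error $\varepsilon$ has cost at least $\mathsf D^{c}$. Some SQ learner has cost at most $\mathsf D^{C}$. In particular, for $\varepsilon\ge d^{-1/4}$ the optimal cost is $d^{\Theta(1/\varepsilon^2)}$.

The proof is in Appendix B. The upper bound is the usual Hermite estimator and holds without convexity. Hence convex Lipschitz functions and general Lipschitz functions have polynomially related SQ complexities throughout this range.

Exact real labels need care, because a single exact label can identify a member of a finite family [6]. We handle this with a small continuous offset and a Fourier transform in the label.

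**Theorem 3 (Necessary Tolerance).** Let $d\ge d_0$ and $d^{-1/16}\le\varepsilon\le\varepsilon_0$. Every SQ learner for $\mathcal C_d$ with error $\varepsilon$ that makes at most $\exp(d^{1/9})$ queries has tolerance at most $d^{-c/\varepsilon^2}$.

The proof, in Appendix C, applies a random rotation to the inputs of the units.

**Theorem 4 (Number of Examples).** Let $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$. Every learner for $\mathcal C_d$ with error $\varepsilon$ needs at least $\exp(c\min\{d,\varepsilon^{-2}\})$ examples.

The proof, in Appendix D, uses the original unit of [1]. Taking $d=\lceil\varepsilon^{-2}\rceil$ shows that no sample bound $d^{O(\varepsilon^{-2+\delta})}$ with $\delta>0$ can hold for all $d$ and $\varepsilon$.

**Remark 2.** The lower bounds also hold with independent additive label noise of known law, which a learner could add itself. They hold in the agnostic model as well, since it contains the realizable one.

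## 4 Related Work

**Convex and Lipschitz Regression.** The closest work is [2]. Compared with its correlational lower bound, Theorem 2 matches the upper bound and allows arbitrary queries on exact, realizable labels. Proper learning of Lipschitz functions in Gaussian space is studied in [16]. Efficient algorithms exist for parametric convex models, including max-affine regression under assumptions on the pieces [17, 18] and positive combinations of ReLUs [19, 20]. The latter are sums of maxout units with pools of size two, whereas our construction relies on large pools.

**Statistical Query Lower Bounds.** The orthogonality argument in Appendix B descends from the bound for parities [5]. Hiding a moment-matching distribution in a random subspace comes from [7], and the tensor-power estimate in Appendix C is of the kind used in [10]. Other methods for singular distributions and noiseless real labels appear in [8, 9].

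**Maxima and Codes.** The link between the small variance of a maximum and the instability of its maximizer is the subject of [11]. Obtaining resilient functions from linear codes is classical [14]. So are the unique-neighbor argument for sparse codes [13] and the uniformity of lattice quantization error on the Voronoi cell [21]. Theorem 4 is a real-valued analogue of the polytope lower bound for learning convex sets in [15].

The SQ complexity of learning convex Lipschitz functions is now determined up to a polynomial. The unrestricted sample complexity is not. For $\varepsilon\ge d^{-1/2}$, Theorem 4 and Hermite estimation place its logarithm between $c/\varepsilon^2$ and $C(\log d)/\varepsilon^2$, and we leave this gap open.

## Appendix A. Proof of Theorem 1

**Resilience.** Suppose $\xi\in\ker B^\top$ has support of size $j$, with $1\le j\le s$. If the $4j$ draws defining these rows hit some column exactly once, the corresponding entry of $B^\top\xi$ is nonzero. Hence all these draws lie in some set of $2j$ columns. Since $k'\ge k/3$, the probability that this happens for some $j$ rows is at most
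$$\binom kj\binom{k'}{2j}\Big(\frac{2j}{k'}\Big)^{4j}\le\Big(\frac{ek}j\Big)^j\Big(\frac{6ej}k\Big)^{2j}=\Big(\frac{36e^3j}k\Big)^j\le4^{-j}.$$
The sum over $j$ is at most $1/3$.

Every bounded function of $h(u)$ is invariant under translation by $B\mathbb R^{k'}$. Its Fourier coefficients are therefore supported on $\mathbb Z^k\cap\ker B^\top$. It is thus orthogonal to every nonconstant character of at most $s$ coordinates, which proves independence.

**Fluctuation.** This part holds for every $B$ in Definition 1. Put $R=-h(u)$. We first show that $R$ is rarely much smaller than $k$.

Let $0<\delta\le1$. Modulo $\mathbb Z^k$, every point of $\mathcal W$ is $By$ with $y\in[0,1)^{k'}$. Rounding $y$ down to a grid of spacing $\delta$ moves $By$ by at most $4\delta\sqrt k$. Hence $\{R\le\delta^2k\}$ is covered by at most $(2/\delta)^{k/2}$ balls of radius $5\delta\sqrt k$ in the torus. Each has volume at most $(5\delta\sqrt{2\pi e})^k\le(21\delta)^k$, so
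$$\mathbb P(R\le\delta^2k)\le(882\,\delta)^{k/2}.$$
It follows that $\mathbb P(k/R\ge t)\le882^4/t^2$ for $t\ge882^2$, and therefore $\mathbb E[k/R]\le2C_1$.

Let $P$ be the orthogonal projection onto $V=\ker B^\top$, and let $r=\dim V\in[k/2,k]$. The matrix $P$ is rational, so $L=P\mathbb Z^k$ is a full-rank lattice in $V$. We have $\mathcal W=P^{-1}L$, which is closed, and $R=\operatorname{dist}(Pu,L)^2$.

The surjective homomorphism $\mathbb T^k\to V/L$ preserves Haar measure. Thus $R$ has the law of $|v|^2$, where $v$ is uniform on the Voronoi cell of $L$. This cell is convex and contains $0$. Hence the density of $R$ has the form $p(t)=t^{r/2-1}a(t)$ on $t>0$, with $a$ nonincreasing. For $0<b<t$,
$$p(t-b)\ge(1-b/t)^{k/2}p(t)\ge\Big(1-\frac{kb}{2t}\Big)p(t).$$
The inequality between the outer terms is trivial when $0<t\le b$. Therefore
$$d_{\rm TV}(R,R+b)=\int\big(p(t)-p(t-b)\big)_+\,dt\le\frac b2\,\mathbb E[k/R]\le C_1b .$$
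Applying this to half-lines shows that the density is at most $C_1$. Among densities with this bound, the uniform density on an interval of length $1/C_1$ has the smallest variance, namely $1/(12C_1^2)$. ∎

## Appendix B. Proof of Theorem 2

We construct a family of convex functions, prove three lemmas about it, and then choose its parameters.

Fix integers $3000\le k\le d$ and $M\ge1$. Let $m\ge1$ be the largest power of two with $km\le d$, so that $km>d/2$. Arrange the first $km$ coordinates of $x$ as a $k\times m$ array. Let $F$ be the standard normal distribution function and put $\theta_{i\ell}=F(x_{i\ell})$. Then $\theta$ is uniform on $\mathbb T^{k\times m}$. Write $\theta_i\in\mathbb R^m$ for its $i$-th row.

Let $S$ be the signed cyclic shift on $\mathbb R^m$, given by $Se_\ell=e_{\ell+1}$ for $\ell<m$ and $Se_m=-e_1$. Set
$$\mathcal T=\{jS^a:\ 1\le j\le M,\ 0\le a<2m\}\qquad(j,a\text{ integers}).$$
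Draw $\omega=(T_1,\dots,T_k)$ uniformly from $\mathcal T^k$. Let $u^1,\dots,u^m$ be the columns of the array whose rows are $T_i\theta_i$, and define
$$G_\omega(\theta)=\sum_{\ell=1}^m\big(h(u^\ell)-\mathbb Eh\big).$$
For every $\omega$, the columns are independent and uniform modulo $\mathbb Z^k$. So the law of $G_\omega$ does not depend on $\omega$. Let $Z$ have this law, independently of everything else.

Finally, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=(1+|t|)F'(t)$. For $b\in[0,1]$ put
$$f_0(x)=\frac1{2\sqrt d}\sum_{i,\ell}\psi(x_{i\ell}),\qquad\lambda=\frac1{2M^2\sqrt d},\qquad f_{\omega,b}(x)=f_0(x)+\lambda\big(G_\omega(\theta)+b\big).$$

**Lemma 1 (Convexity and Size).** We have $f_{\omega,b}\in\mathcal C_d$ and $\|\lambda G_\omega\|\ge(10C_1M^2\sqrt k)^{-1}$.

*Proof.* For $1\le|j|\le M$ and $v\in\mathbb R$, consider $t\mapsto\chi(jF(t)-v)$. It is piecewise smooth and is a finite maximum of smooth functions, so its derivative jumps only upward. Away from the jumps, $|\chi'|\le1$ and $\chi''=-2$, so its second derivative is at least
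$$-2j^2F'(t)^2-|j|\,|t|F'(t)\ge-M^2\psi''(t).$$
Consequently
$$t\mapsto\psi(t)+M^{-2}\chi(jF(t)-v)\quad\text{is convex.}\tag{2}$$
It is also 2-Lipschitz, because $|\psi'|\le1$ and $F'\le1$.

By (1), up to an additive constant, $2\sqrt d\,f_{\omega,b}$ is a maximum of sums of functions (2), with one summand for each coordinate of the array. Hence $f_{\omega,b}$ is convex and 1-Lipschitz. Also $|f_{\omega,b}(0)|\le\lambda(d/4+1)\le\sqrt d$. Theorem 1 gives
$$\|\lambda G_\omega\|^2\ge\frac{m}{48C_1^2M^4d}\ge\frac1{96C_1^2M^4k}.\qquad∎$$

Let $E_\omega$ be the space of real arrays $\vartheta$ such that all columns of $(T_i\vartheta_i)_i$ lie in $B\mathbb R^{k'}$. The function $G_\omega$ is invariant under translation by $E_\omega$. Let $\Pi_\omega$ be the orthogonal projection of $L^2(\mathbb T^{k\times m})$ onto the span of the characters with nonzero frequency in $E_\omega^\perp$. Every bounded mean-zero function of $G_\omega$ lies in its range.

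**Lemma 2 (Hiding the Frequencies).** Put $\beta=(2mM)^{-s}$. Every $v\in L^2(\mathbb T^{k\times m})$ satisfies $\mathbb E_\omega\|\Pi_\omega v\|^2\le\beta\|v\|^2$.

*Proof.* By Parseval's identity, it suffices to show that $\mathbb P(\xi\in E_\omega^\perp)\le\beta$ for every array $\xi\ne0$. This event says that all columns of $(T_i^{-\top}\xi_i)_i$ lie in $\ker B^\top$. By Theorem 1, it is impossible if $\xi$ has at most $s$ nonzero rows.

Otherwise, fix a set $I$ of $s$ nonzero rows and condition on $(T_i)_{i\notin I}$. Suppose two choices $(T_i)_{i\in I}$ and $(T_i')_{i\in I}$ both realize the event. The difference of the two arrays has columns in $\ker B^\top$ supported on $I$, so it is zero. Thus $T_i^{-\top}\xi_i=(T_i')^{-\top}\xi_i$ for all $i\in I$.

We have $S^m=-I$, and $m$ is a power of two. So every eigenvalue $\zeta$ of the orthogonal matrix $S$ is a primitive $2m$-th root of unity. For $(j,a)\ne(j',a')$, the matrix $(jS^a)^{-\top}-(j'S^{a'})^{-\top}$ has eigenvalues $\zeta^a/j-\zeta^{a'}/j'\ne0$, and is therefore invertible. It follows that $T_i=T_i'$ for all $i\in I$. At most one of the $(2mM)^s$ choices realizes the event. ∎

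**Lemma 3 (One Query with Exact Labels).** Let $0<\tau\le1$, and let $b$ be uniform on $[0,\eta]$, where $\eta=\tau/(4C_1)$. For every Borel function $\varphi:\mathbb T^{k\times m}\times\mathbb R\to[-1,1]$,
$$\mathbb P_{\omega,b}\Big(\big|\mathbb E_\theta\,\varphi(\theta,G_\omega(\theta)+b)-\mathbb E\,\varphi(\theta,Z)\big|>\tau\Big)\le\frac{16C_1km\beta}{\tau^3}.$$

*Proof.* For $0\le b\le\eta$, all values of $G_\omega+b$ and $Z+b$ lie in a fixed interval $J$ of length $km$. We may set $\varphi=0$ when its second argument is outside $J$. For all real $b$, define
$$\Delta_\omega(b)=\mathbb E\,\varphi(\theta,G_\omega(\theta)+b)-\mathbb E\,\varphi(\theta,Z+b).$$
This function is bounded and compactly supported. Put $\hat\varphi_t(\theta)=\int\varphi(\theta,y)e^{-2\pi ity}\,dy$. Fubini's theorem gives
$$\hat\Delta_\omega(t)=\mathbb E_\theta\Big[\hat\varphi_t(\theta)\big(e^{2\pi itG_\omega(\theta)}-\mathbb Ee^{2\pi itZ}\big)\Big].$$
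The second factor has norm at most one, and its conjugate lies in the range of $\Pi_\omega$. Thus $|\hat\Delta_\omega(t)|\le\|\Pi_\omega\hat\varphi_t\|$. By Lemma 2 and two applications of Plancherel's theorem,
$$\mathbb E_\omega\int\Delta_\omega(b)^2\,db\le\beta\int\|\hat\varphi_t\|^2\,dt\le\beta km .$$
Markov's inequality now gives $\mathbb P(|\Delta_\omega(b)|>\tau/2)\le4\beta km/(\eta\tau^2)$, which is the stated bound.

It remains to remove $b$ from the second expectation. Applying Theorem 1 to one summand of $Z$ gives $|\mathbb E\varphi(\theta,Z+b)-\mathbb E\varphi(\theta,Z)|\le2C_1\eta=\tau/2$. ∎

*Proof of Theorem 2.*

**Bounding the success probability.** Suppose
$$20C_1M^2\sqrt k\,\varepsilon\le1,\tag{3}$$
so that $\|\lambda G_\omega\|\ge2\varepsilon$. Draw $(\omega,b)$ as in Lemma 3 and use the target $f_{\omega,b}$. The oracle answers a query $\phi$ with the *reference value* $\mathbb E\,\phi(x,f_0(x)+\lambda Z)$ whenever this is within tolerance, and with the true value otherwise.

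Fix the learner's random bits and run it on reference values alone. This produces queries $\phi_1,\dots,\phi_Q$ and an output $\hat f$, none of which depends on $(\omega,b)$. Apply Lemma 3 to each function $\phi_j(x,f_0(x)+\lambda y)$, after averaging over the unused coordinates and expressing the others through $\theta$. The actual run differs from the reference run with probability at most $16C_1Qkm\beta/\tau^3$.

Next consider the reference output, which we may assume is in $L^2(\gamma)$. Let $v(\theta)$ be $\hat f-f_0$, averaged over the unused coordinates and centered. If $\|\hat f-f_{\omega,b}\|\le\varepsilon$, then $\|v-\lambda G_\omega\|\le\varepsilon$. Hence
$$\|v-\Pi_\omega v\|\le\varepsilon\le\|\Pi_\omega v\|,$$
and so $\|\Pi_\omega v\|^2\ge\|v\|^2/2>0$. By Lemma 2 this has probability at most $2\beta$.

Averaging over the random bits, we obtain $2/3\le16C_1Qkm\beta/\tau^3+2\beta$. Therefore
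$$\frac Q{\tau^3}\ge\frac{(2mM)^s}{27C_1km}\ge(2mM)^{s/2},$$
where the last step holds once $k$ exceeds an absolute constant. Since $Q\ge1$ and $s\ge k/6000$,
$$Q/\tau^2\ge(Q/\tau^3)^{2/3}\ge(2mM)^{k/18000}.\tag{4}$$

**Choosing the parameters.** Let $K=(20C_1\varepsilon)^{-2}$ and $n=\lceil\varepsilon^{-2}\rceil$.

If $K\le d$, take $k=\lfloor K\rfloor$ and $M=1$. Then $k\le n\le Ck$ and $d/k<2m$, so
$$\log\mathsf D\le n\log\big(e(1+d/n)\big)\le C'k\log(2m).$$
If $K>d$, take $k=d$ and $M=\lfloor(K/d)^{1/4}\rfloor$. Then $m=1$ and $n/d\le C(2M)^4$, so
$$\log\mathsf D\le d\log\big(e(1+n/d)\big)\le C'k\log(2M).$$
In both cases (3) holds, and $k$ is large enough by the choice of $d_0$ and $\varepsilon_0$. Thus (4) proves the lower bound.

**The upper bound.** Let $H_\alpha$ be the orthonormal Hermite polynomials and $f_\alpha=\mathbb E[fH_\alpha]$. Since $\sum_\alpha|\alpha|f_\alpha^2=\mathbb E|\nabla f|^2\le1$, the terms of degree above $2n$ have total squared norm at most $\varepsilon^2/2$. The number of remaining terms is $Q=\binom{d+2n}d\le\mathsf D^2$.

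From $|f(x)|\le\sqrt d+|x|$ and Hölder's inequality, $\mathbb E|fH_\alpha|^{3/2}\le\|f\|_{L^6}^{3/2}\le Cd^{3/4}$. So clipping $yH_\alpha(x)$ to $[-A,A]$ changes its mean by at most $Cd^{3/4}/\sqrt A$. Take
$$A=\big(4Cd^{3/4}\sqrt Q/\varepsilon\big)^2,\qquad\tau=\varepsilon/(4A\sqrt Q),$$
and query each clipped product divided by $A$. This estimates every retained coefficient within $\varepsilon/(2\sqrt Q)$, for a total squared error at most $3\varepsilon^2/4$. Since $d$ and $\varepsilon^{-2}$ are at most $\mathsf D$, the cost is $\mathsf D^{O(1)}$. ∎

## Appendix C. Proof of Theorem 3

Take $k=\lfloor(120C_1\varepsilon)^{-2}\rfloor\le d^{1/8}$. By the choice of $\varepsilon_0$, we may assume $s=\lfloor k/3000\rfloor\ge60$. For $z\in\mathbb R^k$ put
$$g(z)=h(F(z_1),\dots,F(z_k))-\mathbb Eh .$$
Let $\nu=2\lfloor d^{1/8}/2\rfloor$.

**Lemma 4 (One Rotated Unit).** Let $n\ge d/4$, and let $U,U'$ be independent uniform $k\times n$ matrices with orthonormal rows. Let $r:\mathbb R^k\to\mathbb R$ be a bounded function of $g$ with Gaussian mean zero. For every $v\in L^2(\mathcal N(0,I_n))$,
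$$\big(\mathbb E\langle r\circ U,r\circ U'\rangle^\nu\big)^{1/\nu}\le d^{-s/5}\|r\|^2,\qquad\big(\mathbb E\langle v,r\circ U\rangle^\nu\big)^{1/\nu}\le d^{-s/10}\|r\|\,\|v\| .$$

*Proof.* By Theorem 1, $r$ is orthogonal to every monomial of degree at most $s$. Writing $r_i$ for its normalized Hermite tensors, we get
$$|\langle r\circ U,r\circ U'\rangle|=\Big|\sum_{i>s}\big\langle r_i,(UU'^\top)^{\otimes i}r_i\big\rangle\Big|\le\|UU'^\top\|_{\rm op}^s\,\|r\|^2 .$$
Each entry of $UU'^\top$ is distributed as a coordinate of a uniform unit vector, so its $L^{s\nu}$ norm is at most $\sqrt{s\nu/n}$. Bound the operator norm by the Frobenius norm and apply Minkowski's inequality. The $L^{s\nu}$ norm of $\|UU'^\top\|_{\rm op}$ is then at most
$$k\sqrt{s\nu/n}\le2d^{-1/4}\le d^{-1/5}.$$
This gives the first bound. The second follows from it and the Cauchy–Schwarz inequality:
$$\mathbb E\langle v,r\circ U\rangle^\nu=\big\langle v^{\otimes\nu},\mathbb E(r\circ U)^{\otimes\nu}\big\rangle\le\|v\|^\nu\big(\mathbb E\langle r\circ U,r\circ U'\rangle^\nu\big)^{1/2}.\qquad∎$$

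*Proof of Theorem 3.* Suppose $Q\le\exp(d^{1/9})$ and $\tau\ge d^{-s/20}$. We show that the learner fails, which suffices because $s=\Omega(\varepsilon^{-2})$.

**The targets.** Split $x=(x',x'')$, with dimensions $d'=\lceil d/2\rceil$ and $d''=\lfloor d/2\rfloor$. Let $m=\lfloor d'/(2k)\rfloor\ge d/(8k)$. Let $U_1,\dots,U_m$ be consecutive blocks of $k$ rows of a Haar orthogonal $d'\times d'$ matrix $U$, and put
$$\Gamma_U(x')=\sum_{\ell=1}^mg(U_\ell x').$$

On $x''$ use the construction of Appendix B with a single unit of length $d''$ and $M=1$. Denote the result by $G_\omega(x'')$, and let $Z$ be an independent variable with its law. The density $p$ of $Z$ is at most $C_1$. With $b$ uniform on $[0,\tau/(12C_1)]$ and $\lambda=1/(3\sqrt d)$, define
$$f(x)=\lambda\big(|x|^2/2+\Gamma_U(x')+G_\omega(x'')+b\big),\qquad\tilde f(x)=\inf_z\big(f(z)+|x-z|\big).$$

Since $\psi''\le1$, statement (2), applied in the orthonormal coordinates $(Ux',x'')$, shows that $f$ is convex. Its subgradients at $x$ have norm at most $\lambda(|x|+\sqrt d)$. So $\tilde f$ is convex and 1-Lipschitz, and it equals $f$ on $\{|x|\le2\sqrt d\}$. In particular $\tilde f\in\mathcal C_d$, and we use it as the target.

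The complement of this ball has Gaussian measure at most $e^{-d/2}$. Since $0\le f-\tilde f\le|x|^2+2|x|$, we also have $\|f-\tilde f\|\le Cde^{-d/8}\le\varepsilon$.

**Bounding one query.** Fix $\phi$ and put $\varphi(x,t)=\phi(x,\lambda(|x|^2/2+t))$. Let $Z_1,\dots,Z_m$ be independent variables with the law of $g$, and define
$$A_\ell=\mathbb E\,\varphi\Big(x,\ Z+\sum_{j\le\ell}g(U_jx')+\sum_{j>\ell}Z_j\Big),\qquad0\le\ell\le m .$$
The reference value is $A_0$, which does not depend on the target. We pass from the true value to $A_0$ in three steps.

First, replacing $\tilde f$ by $f$ changes the query value by at most $2e^{-d/2}\le\tau/3$.

Second, condition on $U$, average over $x'$, and apply Lemma 3 with tolerance $\tau/3$. The query value for $f$ is within $\tau/3$ of $A_m$, except with probability at most $Cd\,2^{-\lfloor d''/3000\rfloor}\tau^{-3}\le e^{-cd}$.

Third, fix $\ell$ and condition on $U_1,\dots,U_{\ell-1}$. The rows of $U_\ell$ form a uniform frame in the orthogonal complement of the earlier rows, which has dimension at least $d/4$. Let $w$ be the component of $x'$ in this complement, and put
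$$v_t(w)=\mathbb E\Big[\varphi\Big(x,\ t+\sum_{j<\ell}g(U_jx')+\sum_{j>\ell}Z_j\Big)\,\Big|\,w\Big],\qquad r_t(z)=p(t-g(z))-\mathbb E\,p(t-Z_\ell).$$
Then
$$A_\ell-A_{\ell-1}=\int\langle v_t,r_t\circ U_\ell\rangle\,dt .$$
Here $\|v_t\|\le1$ and $\|r_t\|\le C_1$, and $r_t=0$ for $t$ outside an interval of length $d$. By Lemma 4 and Minkowski's inequality, the $L^\nu$ norm of $A_\ell-A_{\ell-1}$ is at most $C_1d^{1-s/10}$. Hence
$$\mathbb P\big(|A_\ell-A_{\ell-1}|>\tau/(3d)\big)\le\big(3C_1d^{2-s/20}\big)^\nu\le e^{-\nu}.$$

Thus $A_0$ is a valid answer except with probability $e^{-cd}+de^{-\nu}$. Fix the learner's random bits. As in Appendix B, a union bound over the queries of the reference run shows that the actual run equals it with probability $1-o(1)$.

**Bounding the output.** The number $\sigma=\|\lambda\Gamma_U\|=\lambda\sqrt m\,\|g\|$ does not depend on $U$. By Theorem 1,
$$\sigma\ge(30C_1\sqrt k)^{-1}\ge4\varepsilon .$$
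Let $\hat f$ be the reference output, and let $v(x')$ be $\hat f-\lambda|x|^2/2$, averaged over $x''$ and centered. If $\|\hat f-\tilde f\|\le\varepsilon$, then $\|v-\lambda\Gamma_U\|\le2\varepsilon$. Let $\pi$ be the probability of this last event.

If the event holds for two independent matrices $U$ and $U'$, then $\langle\lambda\Gamma_U,\lambda\Gamma_{U'}\rangle\ge\sigma^2/2$. By Lemma 4, the expected absolute value of this inner product is at most $\sigma^2md^{-s/5}$. Therefore $\pi^2\le2d^{1-s/5}=o(1)$.

The learner thus succeeds with probability $o(1)$ as $d\to\infty$, uniformly in $\varepsilon$. This is below $2/3$ for $d\ge d_0$. ∎

## Appendix D. Proof of Theorem 4

Let $k=\min\{d,\lfloor(1000\varepsilon)^{-2}\rfloor\}$ and $q=\lceil e^{k/4}\rceil$. Suppose a learner uses $N$ examples, with $1\le N\le e^{k/1000}$. In this proof, norms and inner products involve only the first $k$ coordinates, and $o(1)$ refers to large $k$.

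Draw independent vectors $w_1,\dots,w_q\sim\mathcal N(0,I_k)$, and declare each *active* independently with probability $1/2$. The target is
$$f(x)=\frac1{2\sqrt k}\max_{j\text{ active}}\langle w_j,x\rangle,$$
with $f=0$ if no vector is active. Let $x_1,\dots,x_N$ be the training inputs and let $x$ be an independent test input. Let $J$ maximize $\langle w_j,x\rangle$ over all $j\le q$, active or not. Let $\mathcal E$ be the event that the following three conditions hold.

* (a) $|w_j|\le2\sqrt k$ for all $j$.
* (b) The two largest values of $\langle w_j,x\rangle/(2\sqrt k)$ differ by at least $20\varepsilon$.
* (c) For every $i\le N$, some active $j\ne J$ satisfies $\langle w_j,x_i\rangle>\langle w_J,x_i\rangle$.

**Bounding the probability of $\mathcal E$.** Condition (a) fails with probability at most $qe^{-k/2}=o(1)$. When it holds, $f\in\mathcal C_d$.

For (b), note that the variables $\langle w_j,x\rangle/|x|$ are independent standard Gaussians. Given that the second largest equals $t$, the largest is a Gaussian conditioned to exceed $t$. The hazard rate $F'(t)/(1-F(t))$ is at most $1+|t|$. So for $\delta\le1$ and large $k$, their gap is below $\delta$ with probability at most
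$$\delta\big(2+\sqrt{2\log(2q)}\big)\le\delta\sqrt k .$$
Also $|x|\ge\sqrt k/2$ with probability $1-o(1)$. Taking $\delta=80\varepsilon$ shows that (b) fails with probability at most $0.08+o(1)$.

For (c), put $t=\sqrt k/10$. The vector $w_J$ is independent of $x_i$. On (a), the standard bound for spherical caps shows that $\langle w_J,x_i\rangle\ge t|x_i|$ has probability at most $e^{-k/800}$. The number of active $j$ with $\langle w_j,x_i\rangle\ge t|x_i|$ is binomial with mean $q(1-F(t))/2\ge e^{k/5}$. By Chebyshev's inequality, it is less than two with probability at most $4e^{-k/5}$. A union bound over $i$ shows that (c) fails with probability $o(1)$.

Hence $\mathbb P(\mathcal E)\ge0.9$.

**Bounding the prediction error.** Flip the activity of $w_J$. This operation preserves the joint law and the event $\mathcal E$. On $\mathcal E$, it leaves every training label unchanged by (c), and it changes $f(x)$ by at least $20\varepsilon$ by (b). Therefore
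$$\mathbb P\big(|\hat f(x)-f(x)|\ge10\varepsilon\big)\ge\mathbb P(\mathcal E)/2\ge0.45 .$$
For a successful learner, Markov's inequality bounds the same probability by $1/3+1/100+o(1)$. This is a contradiction for suitable $d_0$ and $\varepsilon_0$. ∎
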